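\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\se}{\theta}
\newcommand{\mean}{\widehat{\boldsymbol{\lambda}}}

\begin{document}

\title{\bf Admissibility and Critical Dimensions for Estimation of Poisson
Parameters with a Prescribed Margin of Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the sample means of $d$ independent Poisson populations can be
uniformly improved, when an estimator is judged by its probability of meeting a
prescribed margin of error in every coordinate. The parameters range over a
half-line, the means are clipped at its lower end, and competing estimators may
be randomized. For absolute error, and for the margins that define the
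square-root, Wald and likelihood ratio intervals, we prove that no improvement
exists in any dimension. Thus there is no Stein effect. For relative or mixed
error, a nonrandomized improvement exists already for $d=1$. We also find
critical dimensions that depend on arithmetic. For the estimator $(K+c)/n$,
where $K$ is the total of $n$ counts, and an absolute margin $\vep$, we give a
necessary and sufficient condition for admissibility, which involves the
fractional part of $2n\vep$. For a margin of $z$ standard errors with $z^2$
irrational, we determine when the sample mean is admissible, apart from a case
of equality. For $z=1.96$ it is admissible if and only if $d\le3$.
\end{abstract}

\section{Introduction}

Estimates of Poisson rates are commonly required to meet a margin of error with
high probability. We consider this requirement for several rates at once, in the
following setting.

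We draw $n$ samples from each of $d$ independent Poisson populations, whose
parameters $\lm_1,\dots,\lm_d$ lie in $(a,\infty)$ for a known $a\ge0$. Let
$K_i$ be the total count in population $i$. An error criterion specifies which
numbers $t$ are \emph{accurate} estimates of a parameter $\lm$. The basic example
is $|t-\lm|<\vep(\lm)$. The \emph{coverage probability} of an estimator is the
probability that all of its $d$ coordinates are accurate. An estimator may use
all the data in each coordinate, and it may be randomized.

The usual estimate $K_i/n$ has a trivial defect at the boundary. Let $a^*$ be the
limit, as $\lm\downarrow a$, of the supremum of the estimates accurate for $\lm$.
In the basic example $a^*=a+\vep(a)$. Raising a smaller estimate to $a^*$ never
destroys its accuracy. By the \emph{sample mean} we shall therefore mean the
vector $\mean$ with coordinates $\max\{K_i/n,\,a^*\}$.

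For one parameter in a bounded interval, Chen \cite{Chen} showed that the coverage
probability of $K_1/n$ is smallest at an end point or at one of its jumps, and so
computed the sample size that this estimator needs; see also \cite{CC}. That work
takes the estimator as given, which leaves a prior question open:

\bigskip

{\it Is there an estimator whose coverage probability is never lower than that of
the sample mean and is somewhere higher, and how does the answer depend on the
error criterion and on the number of parameters?}

\bigskip

An estimator that can be improved in this way is \emph{inadmissible}. For normal
means the critical dimension is three for a wide class of losses, including
failure to cover by a ball \cite{Brown,Joshi,HC}. For Poisson means it is three
under squared error \cite{Peng} and two under normalized squared error \cite{CZ}.
Johnstone \cite{Johnstone} connected Poisson admissibility with recurrence of
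birth and death chains, and Brown and Farrell \cite{BF} classified the admissible
linear estimators. These Poisson results concern quadratic losses. Gutmann
\cite{Gutmann} excluded the Stein effect for finite sample spaces, which does not
cover Poisson counts. Work on optimal fixed-width intervals, such as
\cite{ZM,BC}, concerns the smallest coverage probability and does not compare
estimators point by point. We know of no earlier answer to the question above.

Our main contribution is to answer it for absolute, relative and mixed error,
and for the margins behind several standard confidence intervals. The normal
approximation is a poor guide. Depending on the margin, the first dimension in
which the sample mean can be improved may be one, may be four, or may not exist.
The positions of the jumps studied in \cite{Chen} enter the answer, even though
the jumps become arbitrarily small as the parameters grow.

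Section 2 treats absolute error and related margins. Section 3 treats relative
and mixed error. Section 4 treats a margin equal to a fixed number of standard
errors, and Section 5 concludes. All proofs are in the appendices. For
admissibility we use the limiting Bayes method of Blyth \cite{Blyth}, with
discrete priors whose atoms cannot be covered two at a time, as in \cite{ZM}. The
improvements in several dimensions are randomized versions of the shrinkage in
\cite{CZ}. What makes the two sides meet is an optimization over the fractional
parts of the end points of the error margins.

We write $\lfloor x\rfloor$, $\lceil x\rceil$ and $\{x\}$ for the floor, ceiling
and fractional part of $x$, and $\|x\|$ for its distance to the nearest integer.
An estimator is \emph{rigid} if every estimator whose coverage probability is at
least as high on all of $(a,\infty)^d$ coincides with it almost surely. A rigid
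estimator is admissible. Unless stated otherwise, $n\ge1$, $d\ge1$ and $a\ge0$ are
arbitrary.

\section{Control of Absolute Error}

Our first result excludes the Stein effect in every dimension. Absolute error is
the case $\gamma=0$ of criterion (a).

\begin{theorem}\label{thm_rigid}
Let $\vep>0$. The sample mean is rigid, for every $d$, under each of the following
criteria, where $t\ge0$ in (b)--(d):
\begin{enumerate}
\item[(a)] $|t-\lm|<\vep\lm^\gamma$, with $0\le\gamma<\frac12$;
\item[(b)] $|\sqrt t-\sqrt\lm|<\vep$;
\item[(c)] $|t-\lm|<\vep\sqrt t$;
\item[(d)] $t\ln(t/\lm)-t+\lm<\vep$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Criteria (b), (c) and (d) give the square-root, Wald
and likelihood ratio intervals. Their coverage probabilities tend to those of a
normal cube as the parameters grow, and yet no replacement for the sample mean
improves them uniformly. Rigidity also has a consequence for sample size. No
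estimator that omits even one of the $nd$ observations can match the coverage
probability of $\mean$ everywhere, because it would have to equal $\mean$.

To locate the point at which the Stein effect begins, consider the estimator
$\mean^{(c)}$ with coordinates $\max\{(K_i+c)/n,\;a+\vep\}$. Before clipping,
$c=\frac12$ and $c=1$ give the posterior means for the Jeffreys prior and the flat
prior on $(0,\infty)$.

\begin{theorem}\label{thm_shift}
Let $\vep>0$, let $c$ be real, and use the criterion $|t-\lm|<\vep$. Put
$M=\lfloor 2n\vep\rfloor$ and $f=\{2n\vep\}$.
\begin{enumerate}
\item[(i)] Suppose $f>0$, and let
\begin{equation}\label{defs}
s=\min_{N=0,1,2,\dots}\frac{MfN^2+(M+1)(1-f)}{2(MN+M+1)}.
\end{equation}
Then $\mean^{(c)}$ is inadmissible if $d\,(c-\frac12+s)\ge1$, and rigid otherwise.
\item[(ii)] Suppose $f=0$. Then $\mean^{(c)}$ is inadmissible if $c>\frac12$, and
rigid otherwise.
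\end{enumerate}
\end{theorem}

The proof is in Appendix B. For $f\ge\frac12$, formula (\ref{defs}) reduces to
$s=(1-f)/2$. As an example, take $c=\frac12$ and $\vep=0.01$. The estimator is
inadmissible exactly for $d\ge4$ when $n=5025$, for $d\ge20$ when $n=5045$, and for
$d\ge100$ when $n=5049$. When $n=5050$ it is admissible in every dimension.

\section{Control of Relative or Mixed Error}

Relative error corresponds to $\vep(\lm)=\vep_r\lm$, and the mixed criterion of
\cite{Chen} to $\vep(\lm)=\max\{\vep_a,\vep_r\lm\}$, with
$\vep_a,\vep_r\in(0,1)$. Here the sample mean can be improved even for one
parameter. Let $I(v)=v\ln v-v+1$.

\begin{theorem}\label{thm_rel}
Use the criterion $|t-\lm|<\vep(\lm)$.
\begin{enumerate}
\item[(i)] Let the margin be relative, mixed, or $\vep\lm^\gamma$ with $\vep>0$
and $\frac12<\gamma<1$. Let $k_0>\max\{1,na^*\}$ be an integer such that
$n\,\vep(\lm)^2\ge19\lm$ for all $\lm\ge(k_0-1)/n$. Then $\mean$ is improved by
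subtracting $1/n$ from each coordinate for which $K_i\ge k_0$.
\item[(ii)] Let $d=1$ and $a>0$, and fix a relative margin $\vep_r$. Let $m_n$ be
the least sample size with which some estimator attains, at every $\lm>a$, at
least the coverage probability of the sample mean of $n$ observations. Then
\[
\lim_{n\to\infty}\frac{m_n}{n}=\frac{I(1+\vep_r)}{I(v)}<1,
\]
where $r=(1+\vep_r)/(1-\vep_r)$ and $v\in(1,r)$ solves $I(v)=I(v/r)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. For relative and mixed error, the last condition on
$k_0$ holds whenever $k_0\ge1+19/\vep_r^2$. The idea of correcting an estimate for
the unequal tails of a skewed distribution is familiar; see \cite{Huber,LV}. The
point of part (i) is that no parameter value loses by the correction.

\section{Control of Standardized Error}

Among the margins $\vep\lm^\gamma$ between absolute and relative error, Theorems
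\ref{thm_rigid} and \ref{thm_rel} leave only $\gamma=\frac12$. We write this
criterion as
\begin{equation}\label{score}
|t-\lm|<z\sqrt{\lm/n},\qquad z>0.
\end{equation}
It is the criterion behind the score interval.

For $f_1,\dots,f_H\in[0,1]$, let $S(f_1,\dots,f_H)$ be the minimum of
$\sum_{j=1}^H(x_j+y_j)/2$ subject to
\begin{equation}\label{control}
x_j,y_j\ge0,\qquad x_j-y_j=f_j\ \text{ or }\ f_j-1,\qquad
x_j\le y_{j+1}\quad(j<H).
\end{equation}
Put $S_H(\phi)=S(\{\phi+2z^2\},\dots,\{\phi+2Hz^2\})$ and
\[
s(z)=\sup_{H\ge1}\frac1H\int_0^1S_H(\phi)\,d\phi,\qquad
\kappa(z)=\frac{z^2}{6}-\frac12+s(z).
\]
Each term of the sum is at least $\|f_j\|/2$, and $x_j=0$, $y_j=1-f_j$ is
feasible. Hence $\frac18\le s(z)\le\frac14$.

\begin{theorem}\label{thm_score}
Use the criterion (\ref{score}).
\begin{enumerate}
\item[(i)] If $z^2$ is irrational, the sample mean is rigid when $d\kappa(z)<1$
and inadmissible when $d\kappa(z)>1$.
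\item[(ii)] If $z=1.96$, it is rigid for $d\le3$ and inadmissible for $d\ge4$.
\item[(iii)] For every $z$, it is inadmissible when $d(z^2-3)\ge6$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. In particular, for irrational $z^2$ there is no Stein
effect in any dimension if $z^2<\frac32$, and there is one in all sufficiently
high dimensions if $z^2>\frac94$.

\section{Conclusion}

We have determined, in every dimension, whether the clipped Poisson sample mean
can be uniformly improved on a half-line under absolute, relative or mixed error.
For shifted means and for standardized error, the threshold is governed by an
optimization over fractional parts. Under criterion (\ref{score}), we have not
settled the case $d\kappa(z)=1$, or rational $z^2$ beyond parts (ii) and (iii) of
Theorem \ref{thm_score}. The improvements in Theorems \ref{thm_shift} and
\ref{thm_score} are randomized, and we do not claim that they are numerically
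large.

\appendix

\section{Proof of Theorem \ref{thm_rigid}}

Put $\se=n\lm$, $\alpha=na$ and $p_\se(k)=e^{-\se}\se^k/k!$, with $p_\se(k)=0$ for
$k<0$. By sufficiency, we may regard every estimator as a randomized function of
$(K_1,\dots,K_d)$. We record an estimate $t$ as $nt-c$, where $c=0$ except in
Theorem \ref{thm_shift}. The estimates accurate for $\se$ then form a
\emph{window} $(l(\se),u(\se))$. In each coordinate the estimator under study is
\[
T(k)=\max\{k,t_0\},\qquad t_0=\lim_{\se\downarrow\alpha}u(\se).
\]
If only $t\ge0$ is allowed and $0$ is accurate, we give $l$ a negative value. This
only enlarges the class of competitors.

All criteria in Theorems \ref{thm_rigid}, \ref{thm_shift} and \ref{thm_score} have
the following properties.
\begin{enumerate}
\item[(P1)] The functions $l<u$ are continuous, $u$ is strictly increasing, $l$ is
constant on no interval, and $l(\se)<t_0$ for $\se$ near $\alpha$.
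\item[(P2)] For large $\se$, $l$ is strictly increasing, the width $u-l$ is
nondecreasing and is $O(\sqrt\se)$, and the following limit is finite:
\[
\beta=\lim_{\se\to\infty}\Big[\se-\frac{l+u}2+\frac{(u-l)^2}{24\se}\Big].
\]
\end{enumerate}
We check this with $w$ denoting a positive constant. In (a), the end points are
$\se\mp w\se^\gamma$, and $\beta=0$. In (b), we take
$l=(\sqrt\se-w)|\sqrt\se-w|$ and $u=(\sqrt\se+w)^2$, and $\beta=-w^2/3$. In (c),
the end points are $(\sqrt{\se+w^2/4}\mp w/2)^2$, and again $\beta=-w^2/3$.

In (d), the end points are the roots $t$ of $t\ln(t/\se)-t+\se=w^2/2$, except that
we take $l=\se-w^2/2$ for $\se\le w^2/2$. A root has derivative
$(t/\se-1)/\ln(t/\se)$, which lies in $(0,1)$ for the lower root and exceeds $1$
for the upper root. The roots equal $\se\mp w\sqrt\se+w^2/6+o(1)$, so $\beta=0$.
Finally, $\beta=c$ in Theorem \ref{thm_shift} and $\beta=z^2/6$ in Theorem
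\ref{thm_score}.

For each window define
\[
k^-=\lfloor l\rfloor+1,\quad k^+=\lceil u\rceil,\quad W=k^+-k^-,\quad
y=l-k^-+1\in[0,1),\quad x=u-k^++1\in(0,1].
\]
Then $u-l=W+x-y$. We call $(x+y)/2$ the \emph{offset} of the window. Its
\emph{cell} is the set of $k\ge0$ for which $T(k)$ lies in the window. For large
$\se$, the cell is $\{k^-,\dots,k^+-1\}$.

\begin{lemma}\label{lem_exp}
Let $\rho(\se)=\prod_{i=k^-}^{k^+-1}(\se/i)=k^+p_\se(k^+)/(k^-p_\se(k^-))$. As
$\se\to\infty$,
\[
\ln\rho(\se)=\frac W\se\Big(\beta-\frac12+\frac{x+y}2+o(1)\Big).
\]
The term $o(1)$ is $O(\se^{-1/2})$ for the criteria of Theorems \ref{thm_shift} and
\ref{thm_score}.
\end{lemma}

\begin{proof}
For $i$ in the cell,
$\ln(\se/i)=(\se-i)/\se+(\se-i)^2/(2\se^2)+O(\se^{-3/2})$. If $W\ge1$, the average
of $\se-i$ over the cell is $\se-(l+u)/2-\frac12+(x+y)/2$, which is bounded. The
average of $(\se-i)^2$ is therefore $W^2/12+O(1)=(u-l)^2/12+O(\sqrt\se)$. Summing
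gives the formula. For the two criteria named, the bracket in (P2) equals $\beta$
identically.
\end{proof}

A window is \emph{proper} if its cell is nonempty and neither end point is a value
of $T$. A \emph{chain} is a sequence $\se_1<\se_2<\cdots$ whose windows are proper
and disjoint and whose cells partition $\{0,1,2,\dots\}$. Write $\se(k)$ for the
point of the chain whose cell contains $k$. Then $\se(k)$ is nondecreasing and
$\se(k)\sim k$. The \emph{exponent} of the chain is
\[
\limsup_{k\to\infty}\frac1{\ln k}\sum_{i=1}^k\ln\frac{\se(i)}i .
\]
The sum over any part of one cell is $O(1)$, and $W/\se\sim\ln(k^+/k^-)$. So Lemma
\ref{lem_exp} shows that the exponent equals
\begin{equation}\label{exponent}
\beta-\frac12+\limsup_{J\to\infty}
\frac{\sum_{j\le J}(W_j/\se_j)(x_j+y_j)/2}{\sum_{j\le J}W_j/\se_j}.
\end{equation}

\begin{lemma}\label{lem_chain}
Each value $t$ of $T$ lies in proper windows whose upper end points are arbitrarily
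close to $t$, and in proper windows whose lower end points are arbitrarily close
to $t$. Every proper window belongs to a chain.
\end{lemma}

\begin{proof}
For upper end points, take $\se$ slightly above $u^{-1}(t)$, or slightly above
$\alpha$ if $t=t_0$. For lower end points, take $\se$ slightly below
$\inf\{\se>\alpha:l(\se)\ge t\}$. By (P1), the parameters at which an end point is
a value of $T$ form a nowhere dense set, which we avoid.

To extend a proper window downward, cover the next lower value of $T$ by a window
of the first kind that is disjoint from it, and repeat until $T(0)$ is covered. To
extend it upward, use windows of the second kind.
\end{proof}

We shall continue chains in two particular ways. Fix $\eta\in(0,1)$. Suppose that
the last window has a large upper end point $k-1+x$, with $0<x<1$. Write the width
of the window that starts at this point as $N+f$, with $N$ an integer and
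$0<f\le1$.

If $x+f<1$ and $N\ge1$, a \emph{short step} appends that window, which has
\begin{equation}\label{short}
y'=x,\qquad x'=x+f.
\end{equation}
A \emph{long step} is always available. If $x+f>1$, it appends the window starting
at $k-1+x$. If $x+f\le1$, it appends the window ending at $k+N+\eta'$, where
$0<\eta'<\min\{\eta,f\}$. By (P2), the lower end point of this window lies in
$[k-1+x,\;k-f+\eta']$. In both cases the new window is proper, contains $k$, and
satisfies
\begin{equation}\label{long}
y'\le\max\{x,\,1-f+\eta\},\qquad x'\le\max\{x+f-1,\,\eta\}.
\end{equation}

\begin{lemma}\label{lem_pin}
Suppose that a chain has exponent less than $1/d$, and that the coverage
probability of an estimator $Y$ is nowhere lower than that of $T$. Then almost
surely $Y_i$ lies in the window of $\se(K_i)$ for every $i$.
\end{lemma}

\begin{proof}
Choose $\kappa\in(0,1/d)$ larger than the exponent. Put $v_k=\se(k)$ if
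$\se(k+1)=\se(k)$. Otherwise choose $v_k\in(\se(k),\se(k+1))$ with
$v_k\le(1+2^{-k})\se(k)$. Then
\[
b(k)=\frac{v_0\cdots v_{k-1}}{k!}=O(k^{\kappa-1}).
\]
When $k$ increases by one, $p_{\se_j}(k)/b(k)$ is multiplied by $\se_j/v_k$. This
ratio therefore increases strictly up to the cell of $\se_j$, is constant on the
cell, and then decreases strictly. Hence there are weights $\pi_j>0$ such that
\begin{equation}\label{envelope}
\pi_jp_{\se_j}(k)\le b(k),\quad\text{with equality if and only if }\se_j=\se(k).
\end{equation}

For large $R$ let $h(\se)=\min\{1,R/\se\}$. If $k\ge1$, then
\[
\frac{\pi_jp_{\se_j}(k)}{\se_j}=\frac{\pi_jp_{\se_j}(k-1)}k\le\frac{b(k-1)}k
=\frac{b(k)}{v_{k-1}}\le\frac{b(k)}{\se(k-1)}.
\]
Together with (\ref{envelope}), this gives
\begin{equation}\label{tilt}
h(\se_j)\pi_jp_{\se_j}(k)\le b(k)h(\se(k-1))\qquad(k\ge0),
\end{equation}
where $h(\se(-1))$ means $1$. Put
\[
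V=\sum_kb(k)h(\se(k-1)),\qquad U=\sum_kb(k)h(\se(k)).
\]
Since $0<\kappa<1$, we have $V=O(R^\kappa)$. By telescoping,
$0\le V-U\le\sup\{b(k):\se(k)>R\}=O(R^{\kappa-1})$. Consequently
\begin{equation}\label{blyth}
V^d-U^d=O(R^{d\kappa-1})\to0.
\end{equation}

Sum the coverage probabilities over the points $(\se_{j_1},\dots,\se_{j_d})$, with
weights $\prod_ih(\se_{j_i})\pi_{j_i}$. For $T$ the sum is $U^d$. For $Y$ it is
\[
\sum_{\mathbf k}\sum_{\mathbf j}q_{\mathbf j}(\mathbf k)
\prod_ih(\se_{j_i})\pi_{j_i}p_{\se_{j_i}}(k_i),
\]
where $q_{\mathbf j}(\mathbf k)$ is the probability, given the counts $\mathbf k$,
that $Y$ is accurate for the point indexed by $\mathbf j$. The windows are
disjoint, so $\sum_{\mathbf j}q_{\mathbf j}(\mathbf k)\le1$.

Suppose the conclusion fails with positive probability at some $\mathbf k$. By
(\ref{envelope}) and $h\le1$, the inner sum at this $\mathbf k$ is at most
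$\prod_ib(k_i)-\Delta$, where $\Delta>0$ does not depend on $R$. For large $R$ we
have $h(\se(k_i-1))=1$ for all $i$. Using (\ref{tilt}) at every other count vector,
we obtain $U^d\le V^d-\Delta$. This contradicts (\ref{blyth}).
\end{proof}

\begin{lemma}\label{lem_rigid}
Suppose that some chain has exponent less than $1/d$, and that every proper window
belongs to a chain with exponent less than $1$. Then $T$ is rigid in dimension $d$.
\end{lemma}

\begin{proof}
Let $Y$ have coverage probability nowhere lower than that of $T$. If $d=1$, Lemma
\ref{lem_pin} shows that, given the count $k$, $Y$ lies almost surely in any
specified proper window containing $T(k)$. By Lemma \ref{lem_chain}, countably many
such windows have intersection $\{T(k)\}$. Hence $Y=T(k)$.

For general $d$, apply Lemma \ref{lem_pin} to the first chain. Fix $i$, and fix the
parameters of all other coordinates at points of that chain. The event that those
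coordinates of $Y$ are accurate is then, almost surely, the event $E$ that their
counts lie in the corresponding cells. The same is true of $T$. The event $E$ has
positive probability and is independent of $K_i$.

The conditional law of $Y_i$ given $K_i$ and $E$ does not involve the $i$th
parameter. It thus defines a one-dimensional estimator whose coverage probability
is nowhere lower than that of $T$. By the case $d=1$, we have $Y_i=T(K_i)$ almost
surely on $E$. As the chosen chain points vary, the countably many events $E$
exhaust the sample space.
\end{proof}

We can now prove Theorem \ref{thm_rigid}. For all four criteria $\beta\le0$.
Offsets are at most $1$, so by (\ref{exponent}) every chain has exponent at most
$\frac12$. Next, take a distant proper window with $x\le\eta$. Extend it downward
by Lemma \ref{lem_chain} and upward by long steps. By (\ref{long}), all later
windows have $x\le\eta$, so the exponent of this chain is at most $\eta/2$. Choose
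$\eta<1/d$ and apply Lemma \ref{lem_rigid}.

\section{Proof of Theorem \ref{thm_shift}}

We begin with the construction of improvements. Let $k_*$ be the least nonnegative
integer exceeding $t_0$. Let $F_k$ be continuous, nonnegative and nondecreasing
functions on $[0,1]$, with $F_k=0$ for $k<k_*$. We view $F_k$ as the distribution
function of a finite measure on $[0,1)$, whose only possible atom is at $0$.

Suppose for the moment that $d=1$ and $F_k(1)\le1$. On observing $k$, move the
estimate to $k-1+\xi$, where $\xi$ follows this measure, and leave it unchanged
with the remaining probability. The indicator of a window is
$1_{\{t<u\}}-1_{\{t\le l\}}$. The move changes the first term exactly when $k=k^+$
and $\xi<x$, and the second exactly when $k=k^-$ and $\xi\le y$. Hence the coverage
probability changes by
\begin{equation}\label{change}
D_F(\se)=p_\se(k^+)F_{k^+}(x)-p_\se(k^-)F_{k^-}(y).
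\end{equation}
We use the notation $D_F$ also when the masses exceed $1$. If $W=0$, then $x>y$ and
$D_F(\se)\ge0$.

\begin{lemma}\label{lem_improve}
Use the criterion of Theorem \ref{thm_shift} or Theorem \ref{thm_score}. Suppose
that for large $k$ there are continuous nondecreasing functions $G_k$ on $[0,1]$,
uniformly of the form $1+O(k^{-1/2})$, such that
\begin{equation}\label{hyp}
\ln\frac{\rho(\se)G_{k^+}(x)}{G_{k^-}(y)}\ge
\frac W\se\Big(\frac1d-O(\se^{-1/2})\Big)
\end{equation}
for all large $\se$ with $W\ge1$. Then $T$ is inadmissible in dimension $d$.
\end{lemma}

\begin{proof}
Let $C(\se)$ be the sum of $p_\se(k)$ over $\max\{k^-,k_*\}\le k<k^+$. For large
$\se$ and $k$ in the cell,
\[
\ln\frac{p_\se(k)}{p_\se(k^-)}=\frac{(k^--\se)^2-(k-\se)^2}{2\se}+O(\se^{-1/2}).
\]
Summing over the cell gives
\begin{equation}\label{zeta}
Wp_\se(k^-)=\zeta\,C(\se)\,(1+O(\se^{-1/2})),
\end{equation}
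where $\zeta=1$ for absolute error and $1/\zeta=\int_0^1e^{z^2(1-v^2)/2}\,dv$ for
criterion (\ref{score}).

\emph{Step 1.} Put $\nu=1/(4d)$. We construct $F$, with $F_k=O(k+1)$, such that for
\emph{all} $\se>\alpha$,
\begin{equation}\label{two}
D_F(\se)\ge\frac\zeta dC(\se),\qquad
Wp_\se(k^-)F_{k^-}(y)\le\zeta C(\se)\big(\se+O((1+\se)^{1-\nu})\big).
\end{equation}
For $k\ge k_1$, where $k_1>k_*$ is large, set $F^0_k=kG_k$ and
$F^1_k=k^{1-\nu}G_k\ge1$. From (\ref{hyp}), (\ref{zeta}) and $e^v-1\ge v$, we get
for $k^-\ge k_1$
\[
D_{F^0}(\se)\ge\zeta C(\se)\Big(\frac1d-O(\se^{-1/2})\Big),\qquad
D_{F^1}(\se)\ge\zeta C(\se)\frac{\se^{-\nu}}{2d}.
\]
Since $\nu<\frac12$, we can fix $k_1$ so that $F=F^0+\Lambda F^1$ satisfies the
first inequality in (\ref{two}) whenever $k^-\ge k_1$ and $\Lambda\ge1$.

Consider the parameters with $k^-<k_1$, $W\ge1$ and $k^+>k_*$. They are bounded
above. They are also bounded away from $0$, because $u(\se)>k_*>t_0$. Hence
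$p_\se(k^+)\ge2q$ on this set, for some $q\in(0,1)$. For $k_*\le k<k_1$, define
$F^0_k=0$ and $F^1_k=q^{k_1-k}$. On the set just described,
$F^1_{k^-}(y)\le qF^1_{k^+}(x)$, and so $D_{F^1}\ge q^{k_1+1}$ and $D_{F^0}\ge0$. A
large $\Lambda$ now gives the first inequality there.

At the remaining parameters, either $W=0$ or $k^-<k^+\le k_*$. In both cases $C=0$
and $D_F\ge0$. This proves the first inequality. The second follows from
(\ref{zeta}) for large $\se$. For bounded $\se$, its left side vanishes unless
$W\ge1$ and $k^-\ge k_*$, and then $p_\se(k^-)\le C(\se)$.

\emph{Step 2.} Let $\psi(\sigma)=1/(\sigma+\sigma^{1-\nu/2})$. For $\sigma\ge1$,
\begin{equation}\label{psi}
0<-\frac{\sigma\psi'(\sigma)}{\psi(\sigma)}\le1-\frac\nu4\sigma^{-\nu/2}.
\end{equation}
Fix a large $\sigma_0$. If some count is below $k_*$, report $T$. Otherwise move at
most one coordinate. Coordinate $i$ is moved to $K_i-1+\xi$ according to the
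measure with distribution function
\[
q_0\,\psi(\sigma_0+K_1+\dots+K_d)\,F_{K_i}.
\]
Since $F_k=O(k+1)$, a small constant $q_0>0$ makes the total mass of these $d$
measures at most $1$.

Let the parameters be $\se_1,\dots,\se_d$, and put $\sigma=\sigma_0+\sum_i\se_i$. A
move of coordinate $i$ affects coverage only when each other count $k_j$ lies in
the range defining $C(\se_j)$. Fix such counts, and put
$m=\sigma_0+\sum_{j\ne i}k_j$. By (\ref{change}) and the mean value theorem, the
conditional change in coverage is $q_0$ times
\[
D_F(\se_i)\,\psi(m+k_i^+)-W_i\,p_{\se_i}(k_i^-)F_{k_i^-}(y_i)\,|\psi'(m')|,
\]
for some $m'\in[m+k_i^-,m+k_i^+]$. Both arguments are $\sigma+O(\sqrt\sigma)$.
Replacing them by $\sigma$ changes $\psi$ and $\psi'$ by factors
$1+O(\sigma^{-1/2})$.

Now use (\ref{two}), sum over the other counts and over $i$, and use (\ref{psi})
with $\sum_i\se_i\le\sigma$. The total change is at least
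\[
q_0\zeta\psi(\sigma)\prod_jC(\se_j)
\Big[1+\frac{\sigma\psi'(\sigma)}{\psi(\sigma)}-O(\sigma^{-\nu})\Big]
\ge q_0\zeta\psi(\sigma)\prod_jC(\se_j)
\Big[\frac\nu4\sigma^{-\nu/2}-O(\sigma^{-\nu})\Big].
\]
The implied constants depend neither on the parameters nor on $\sigma_0$. For large
$\sigma_0$, the change is therefore nonnegative everywhere, and positive wherever
all $C(\se_j)>0$.
\end{proof}

We turn to the theorem. Here $\beta=c$, and every window has width $M+f$.

\emph{Rigidity in (i).} Let $N$ be the smallest minimizer in (\ref{defs}). The
fraction there is the weighted mean of $(1-f)/2$, with weight $M+1$, and of the
numbers $(i+\frac12)f$ for $0\le i<N$, each with weight $M$. If $N\ge1$, minimality
gives $M\ge1$ and $(N-\frac12)f<s\le(1-f)/2$. Hence $Nf<\frac12<1-f$.

For small $\eta>0$, we can therefore repeat the following cycle of disjoint windows
with consecutive cells. First take $N$ windows with
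\[
W=M,\qquad y=\eta+if,\qquad x=\eta+(i+1)f\qquad(0\le i<N).
\]
Then take one window with $W=M+1$, $y=\eta+1-f$ and $x=\eta$. The mean offset over a
cycle, weighted by $W$, is $s+\eta$. Any proper window can be continued into this
cycle, because by (\ref{long}) finitely many long steps achieve $x\le\eta$. By
(\ref{exponent}), the resulting chain has exponent $c-\frac12+s+\eta$. If
$d(c-\frac12+s)<1$, Lemma \ref{lem_rigid} applies for small $\eta$.

\emph{Inadmissibility in (i).} Let $g$ be the continuous function on $[0,\infty)$
with $g(0)=0$ that is linear on each $[if,(i+1)f]$ and increases there by
$M\max\{s-(i+\frac12)f,\,0\}$. By linear interpolation,
\[
g(y+f)-g(y)\ge M(s-y-f/2)\qquad(y\ge0).
\]
By (\ref{defs}),
\[
\sup g=\max_{N\ge0}M\Big(Ns-\frac{fN^2}2\Big)\le(M+1)\Big(\frac{1-f}2-s\Big).
\]
Every window has either $W=M$ and $x=y+f$, or $W=M+1$ and $y=x+1-f$. The first
display applies in the first case and the second display in the second, and they
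give
\[
W\Big(\frac{x+y}2-s\Big)+g(x)-g(y)\ge0 .
\]
Take $G_k=\exp(g/k)$. By Lemma \ref{lem_exp}, the left side of (\ref{hyp}) is at
least $(W/\se)(c-\frac12+s-O(\se^{-1/2}))$. If $d(c-\frac12+s)\ge1$, Lemma
\ref{lem_improve} applies.

\emph{Part (ii).} The width is an integer. Any proper window can be continued to a
chain whose distant windows abut and have a common value $x=y\in(0,1)$. Its
exponent is $c-\frac12+x$, and there are such chains with $x$ arbitrarily small. If
$c\le\frac12$, Lemma \ref{lem_rigid} gives rigidity.

If $c>\frac12$, choose $x_0\in(0,1)$ with $c+x_0>\frac32$. Let $F_k$ be the uniform
distribution function on $[x_0,1]$ for $k\ge k_0$, where $k_0$ is large, and let
$F_k=0$ otherwise. The negative term of (\ref{change}) vanishes unless $k^-\ge k_0$
and $x=y>x_0$. In that case, by Lemma \ref{lem_exp},
\[
\ln\frac{p_\se(k^+)}{p_\se(k^-)}=\frac W\se\Big(c-\frac32+x+o(1)\Big)>0 .
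\]
Thus $D_F\ge0$ everywhere, and $D_F>0$ somewhere. Making this change in one
coordinate improves $T$ in any dimension.

\section{Proof of Theorem \ref{thm_rel}}

We keep the notation of Appendix A. The window is now $(\se-w,\se+w)$, where
$w=n\,\vep(\se/n)$.

\emph{Part (i).} The coverage probabilities factor over the coordinates, so it
suffices to take $d=1$. As in (\ref{change}), the change in coverage is
\[
p_\se(k^+)1_{\{k^+\ge k_0\}}-p_\se(k^-)1_{\{k^-\ge k_0\}} .
\]
We show that it is positive when $k^-\ge k_0$. In this case
$\se-w\ge k_0-1\ge1$. Hence $w<\se$, $k^+\le2\se$ and $w^2\ge19\se$. For
$k^-<i\le k^+$, put $v_i=i/\se-1\in(-1,1]$. Then
\[
\sum_iv_i=\frac W\se\Big(\frac32-\frac{x+y}2\Big)\le\frac{3W}{2\se},\qquad
\sum_iv_i^2\ge\frac{W(W^2-1)}{12\se^2}.
\]
Since $-\ln(1+v)\ge-v+v^2/4$ on $(-1,1]$,
\[
\ln\frac{p_\se(k^+)}{p_\se(k^-)}\ge\frac{W}{48\se^2}\,(W^2-1-72\se).
\]
Finally, $W\ge2w-1>0$ gives $W^2-1\ge4w^2-4w>72\se$.

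\emph{Part (ii).} Since $I(1-\vep_r)>I(1+\vep_r)$, we have $v>1+\vep_r$, so the
stated limit is less than $1$. By Chernoff's bound and Stirling's formula, the
sample mean fails with probability at most $2e^{-\se I(1+\vep_r)}$ and at least
\[
p_\se(\lceil(1+\vep_r)\se\rceil)=e^{-\se(I(1+\vep_r)+o(1))},
\]
uniformly in $\se>na$ as $n\to\infty$. If $K$ is the total of $m$ observations, the
estimator $(1+\vep_r)K/(vm)$ fails only when $K\ge vm\lm$ or $K\le vm\lm/r$. This
has probability at most $2e^{-m\lm I(v)}$, which proves the upper bound on
$\limsup m_n/n$.

For the lower bound, take $m=m_n\le n$, fix $\lm_1>a$, and put $\lm_2=r\lm_1$. No
estimate is accurate for both values. So, given $K=\lceil vm\lm_1\rceil$, an
estimator fails with probability at least $\frac12$ for one of them, say $\lm_j$.
Under $\lm_j$ this count has probability at least $\exp(-m\lm_jI(v)-O(\ln n))$.
Comparison with the upper bound for the sample mean gives
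$mI(v)\ge nI(1+\vep_r)-O(\ln n)$.

\section{Proof of Theorem \ref{thm_score}}

The window of $\se$ has width $\omega=2z\sqrt\se$. A \emph{run} is a finite sequence
of windows with consecutive cells; the windows need not be disjoint. If $\se'$
follows $\se$ in a run, then $|\se'-\se-z(\sqrt{\se'}+\sqrt\se)|\le1$. Hence, as
$\se\to\infty$,
\begin{equation}\label{rotation}
\sqrt{\se'}-\sqrt\se=z+o(1),\qquad \omega'-\omega=\tau+o(1),\qquad \tau=2z^2 .
\end{equation}
Along a chain it follows that $W_j/\se_j\sim2/j$. By partial summation, the upper
limit in (\ref{exponent}) is then at most the upper limit of the ordinary averages
of the offsets.

If $\tau$ is not an integer, then among any two successive distant steps at least
one has $1-f\ge\|\tau\|/3$. By (\ref{long}), a sequence of
$B=2\lceil3/\|\tau\|\rceil$ long steps therefore achieves $x\le\eta$.

We also use Weyl's theorem: if $\tau'$ is irrational and $\chi$ is continuous with
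period $1$, then $L^{-1}\sum_{i=1}^L\chi(\phi+i\tau')\to\int_0^1\chi$ uniformly in
$\phi$. For fixed $L$, uniform continuity allows the increments $\tau'$ to be
replaced by $\tau'+o(1)$, at the cost of an error $o(1)$.

The next lemma uses the value function construction of average-cost dynamic
programming. The penalty for overlapping windows makes that function continuous.

\begin{lemma}\label{lem_value}
Let $H\ge1$ and $0\le s'<1$. For a run and a number $x_0\in[0,1]$, put
\[
c_j=\frac{x_j+y_j}2+H\max\{x_{j-1}-y_j,\,0\}.
\]
Suppose there is an $L$ such that $\sum_{j=1}^Lc_j\ge Ls'$ for every $x_0$ and every
sufficiently distant run of length $L$. If $d(z^2/6-\frac12+s')\ge1$, then $T$ is
inadmissible.
\end{lemma}

\begin{proof}
For large $k$, let $g_k(x_0)$ be the infimum of $\sum_j(c_j-s')$ over all runs whose
first cell begins at $k$, including the empty run. Cutting a run into pieces of
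length $L$ shows that $-L\le g_k\le0$. Each $g_k$ is nondecreasing and
$H$-Lipschitz, being an infimum of such functions. Placing one window in front of a
run gives
\[
g_{k^-}(y)\le\frac{x+y}2-s'+g_{k^+}(x).
\]
Put $G_k=\exp(2zg_k/\sqrt k)$. Since $2z/\sqrt{k^\pm}=(W/\se)(1+O(\se^{-1/2}))$,
Lemma \ref{lem_exp} gives (\ref{hyp}). Now apply Lemma \ref{lem_improve}.
\end{proof}

Part (iii) is the case $s'=0$ of this lemma.

For part (i), note first that once the alternatives in (\ref{control}) are chosen,
there is a least feasible sequence. Starting from $x_0=0$, it is given by
\begin{equation}\label{ideal}
y_j=x_{j-1},\quad x_j=y_j+f_j\qquad\text{or}\qquad
y_j=\max\{x_{j-1},1-f_j\},\quad x_j=y_j+f_j-1 .
\end{equation}
Hence $S$ is Lipschitz on $[0,1]^H$. It follows that $S_H$ is piecewise continuous,
with jumps only at the finitely many \emph{exceptional} phases $\phi$ modulo $1$ for
which some $\phi+j\tau$, $1\le j\le H$, is an integer.

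\emph{Inadmissibility in (i).} Choose $s'\in[0,s(z))$ with
$d(z^2/6-\frac12+s')\ge1$, and then $H$ with $\int_0^1S_H>Hs'$. There is a
continuous periodic $\chi\le S_H$ that vanishes near the exceptional phases and has
$\int_0^1\chi>Hs'$.

Consider a distant run of length $H$ in which no width is an integer. Add
$\sum_{i\le j}\max\{x_{i-1}-y_i,0\}$ to both $x_j$ and $y_j$. The result satisfies
(\ref{control}) with $f_j=\{\omega_j\}$, so
$\sum_{j=1}^Hc_j\ge S(\{\omega_1\},\dots,\{\omega_H\})$. By (\ref{rotation}),
\[
\sum_{j=1}^Hc_j\ge\chi(\omega_1-\tau)-o(1).
\]
This also holds when some width is an integer, since $\chi(\omega_1-\tau)$ then
vanishes. From one block of $H$ windows to the next, the argument of $\chi$ advances
by $H\tau+o(1)$. Weyl's theorem now gives the hypothesis of Lemma \ref{lem_value},
with $L$ a large multiple of $H$.

\emph{Rigidity in (i).} Fix $H$, and put $\eta=1/(H(H+1))$. Choose a continuous
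periodic $\chi\ge S_H$ such that $\chi\ge H$ near the exceptional phases and
$\int_0^1\chi\le Hs(z)+1$. Extend any proper window far upward by Lemma
\ref{lem_chain}, and continue in blocks of $B+H$ steps as follows.

First take $B$ long steps, so that $x\le\eta$. Let $\phi$ be the width of the last
window. Then take $H$ short or long steps, according as the first or second
alternative in (\ref{ideal}) is used by a minimizer for $S_H(\phi)$. If a prescribed
short step has $x+f\ge1$, take a long step instead; it gives $y'\le x+\eta$ and
$x'\le x+f$.

Away from the exceptional phases, the value of $f$ at the $j$th of these steps is
$\{\phi+j\tau\}+o(1)$. Compare (\ref{short}) and (\ref{long}) with (\ref{ideal}). By
induction, the actual $x_j$ and $y_j$ exceed those of the minimizer by at most
$(j+1)\eta+o(1)$. So the $H$ offsets sum to at most $\chi(\phi)+1+o(1)$. Near the
exceptional phases this bound is trivial.

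Successive values of $\phi$ differ by $(B+H)\tau+o(1)$. By Weyl's theorem, the upper
limit of the average offset is at most $(B+Hs(z)+2)/(B+H)$, which tends to $s(z)$ as
$H\to\infty$. If $d\kappa(z)<1$, every proper window therefore belongs to a chain
with exponent less than $1/d$, and Lemma \ref{lem_rigid} applies.

\emph{Part (ii).} Here $0.1402<z^2/6-\frac12<0.1403$ and
$\tau=7.6832=7+\frac{427}{625}$. By (\ref{rotation}), the widths in a distant run of
length $625$ are, modulo $1$ and up to $o(1)$, a set of $625$ equally spaced points.
The average of a periodic function over such a set differs from its integral by at
most its total variation over a period divided by $625$.

Each offset is at least $|x-y|/2\ge\|\omega\|/2$. The average offset over such a run
is therefore at least $\frac18-\frac1{1250}-o(1)>0.124$. Since
$4(0.1402+0.124)>1$, Lemma \ref{lem_value} gives inadmissibility for $d\ge4$.

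For rigidity, take $\eta=0.001$. Extend any proper window far upward, and achieve
$x\le\eta$ by long steps. From then on, take a short step if $f<0.15$ and a long
step otherwise. A short step from $x\le\eta$ ends with $x\le0.151$. The following
step has $0.68\le f\le0.84$, so it is long and has $x+f<1$. By induction, $x\le\eta$
after every long step. By (\ref{short}) and (\ref{long}), each offset is at most
$\eta+\chi_0(f)$, where
\[
\chi_0(f)=\begin{cases}f/2&\text{for }0<f<0.15,\\
(1-f)/2&\text{for }0.15\le f\le1.\end{cases}
\]
This function has integral $0.18625$. It has a continuous periodic majorant with
integral less than $0.187$ and total variation $0.85$. Modulo $1$, the value of $f$
at each step is within $o(1)$ of the width of the appended window. So the upper
limit of the average offset is at most $0.001+0.187+0.85/625<0.19$. The exponent of
the chain is thus less than $0.1403+0.19<\frac13$, and Lemma \ref{lem_rigid} gives
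rigidity for $d\le3$.

\end{document}
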